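\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{horn}{Horn's Problem}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Siep}{\mathcal{S}_{\mathrm{iep}}}
\newcommand{\Shorn}{\mathcal{S}_{\mathrm{horn}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Note on the Degree of Convex Relaxations for Horn's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn's problem asks whether three real symmetric $n\times n$ matrices with prescribed eigenvalues can sum to zero. It is an affine inverse eigenvalue problem whose feasibility can be decided by a linear program of polynomial size. We show that the sum-of-squares hierarchy of Candogan, Soh and Chandrasekaran nevertheless needs degree linear in $n$ to refute some instances, even though these instances violate one of Weyl's inequalities and have only three distinct eigenvalues per matrix. More precisely, for eigenvalues in $[-2,2]$ and $0<\eps\le 1/10$, the worst-case degree needed to refute a violation of a Weyl inequality by $\eps$ is $\Theta(\min\{n,\eps^{-1/2}\log n\})$. We also prove that every such instance that is infeasible with margin $\eps$, whether or not it violates a Weyl inequality, has a refutation of degree $O(\eps^{-1}\log(n/\eps))$. At any fixed margin $\eps\le 1/10$, the worst-case degree of Horn's problem is therefore $\Theta(\log n)$.
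\end{abstract}

\section{Introduction}\label{sec:intro}

In an affine inverse eigenvalue problem (IEP) one is given an affine space $\mathcal{E}$ of real symmetric matrices and a spectrum $\Lambda=\{(\lambda_j,m_j)\}_{j=1}^q$ of eigenvalues with multiplicities, and one seeks a matrix in $\mathcal{E}$ with spectrum $\Lambda$. Candogan, Soh and Chandrasekaran \cite{CSC} take the spectral projections as unknowns, which gives the following system in symmetric matrices $Z_1,\dots,Z_q$:
\begin{equation}\label{eq:iep}
\Siep:\qquad \sum_j Z_j=I,\qquad \Tr Z_j=m_j,\qquad Z_j^2=Z_j,\qquad \sum_j\lambda_jZ_j\in\mathcal{E}.
\end{equation}
Write these equations as $f_t=0$. An \emph{infeasibility certificate of degree $D$} is an identity $-1=\sigma+\sum_t g_tf_t$, where $\sigma$ is a sum of squares and the polynomials $\sigma$ and $g_tf_t$ have degree at most $D$. Throughout, $D$ is a positive even integer. The search for a certificate of given degree is a semidefinite program \cite{Las,Par}. The relaxations $\mathcal{R}_1$, $\mathcal{R}_2$ and $\mathcal{R}_2^+$ tested in \cite{CSC} use certificates of degree two, and raising the degree gives stronger relaxations.

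Affine IEPs are NP-hard in general, so low degree cannot be expected to suffice for all of them. A more informative test is whether it suffices for IEPs that are tractable by other means. We study the best-known example \cite{Horn}. Here $\Sym^n$ is the space of real symmetric $n\times n$ matrices.

\begin{horn}
An instance $\alpha$ of size $n$ consists of three nonincreasing sequences $\alpha^{(1)},\alpha^{(2)},\alpha^{(3)}\in[-2,2]^n$ whose $3n$ entries sum to zero. Decide whether there are $A_1,A_2,A_3\in\Sym^n$ with these spectra such that $A_1+A_2+A_3=0$.
\end{horn}

The interval $[-2,2]$ only fixes the scale. By the work of Klyachko \cite{Kly} and of Knutson and Tao \cite{KT,KT2}, feasibility is decided by a linear program with $O(n^2)$ variables and constraints. To view the problem as an affine IEP in $\Sym^{3n}$, let $\Lambda$ consist of the $3n$ numbers $\alpha^{(i)}_p+5i$, and let
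\begin{equation}\label{eq:E}
\mathcal{E}=\Big\{\diag(A_1+5I,\,A_2+10I,\,A_3+15I)\;:\;\sum_iA_i=0,\ \ \Tr A_i=\sum_p\alpha^{(i)}_p\Big\}.
\end{equation}
The three shifted spectra lie in disjoint intervals, so the trace conditions assign the correct eigenvalues to each block. For an infeasible instance, $D(\alpha)$ denotes the least degree of a certificate for the resulting system \eqref{eq:iep}.

We measure infeasibility as follows. An instance has \emph{margin at least $\eps$} if either $\lambda_{\max}(\sum_iA_i)\ge\eps$ for all $A_i\in\Sym^n$ with the prescribed spectra, or $\lambda_{\min}(\sum_iA_i)\le-\eps$ for all such $A_i$. By compactness, every infeasible instance has a positive margin. The simplest obstructions to feasibility are \emph{Weyl's inequalities}
\begin{equation}\label{eq:weyl}
\alpha^{(1)}_{r_1+1}+\alpha^{(2)}_{r_2+1}+\alpha^{(3)}_{r_3+1}\ge0\qquad(r_i\ge0,\ \ r_1+r_2+r_3=n-1).
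\end{equation}
They hold because some unit vector is orthogonal to the top $r_i$ eigenvectors of $A_i$ for all three $i$. An instance \emph{violates \eqref{eq:weyl} by $\eps$} if the left side is at most $-\eps$ for some choice of the $r_i$. Its margin is then at least $\eps$. Our first result determines the degree needed to detect such a violation.

\begin{theorem}\label{thm:weyl}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge4$ and $0<\eps\le1/10$.
\begin{enumerate}
\item[(i)] There is an explicit instance $\alpha$ of size $n$, with at most three distinct entries in each spectrum, that violates \eqref{eq:weyl} by $\eps$ and has $D(\alpha)\ge c\min\{n,\ \eps^{-1/2}\log n\}$.
\item[(ii)] Every instance $\alpha$ of size $n$ that violates \eqref{eq:weyl} by $\eps$ has $D(\alpha)\le C\min\{n,\ \eps^{-1/2}\log n\}$.
\end{enumerate}
\end{theorem}

In particular, no fixed level of the hierarchy detects all violations of size $1/10$. For $\eps=n^{-2}$ the eigenvalues in part (i) are rational numbers with $O(\log n)$ bits, and the first successful relaxation has a Gram matrix of order $n^{\Omega(n)}$. The lower bound persists if one adds the equations $Z_jZ_{j'}=0$ that are used in \cite{CSC} to strengthen the relaxations. It also persists if $A_3$ is fixed to be a diagonal matrix.

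Weyl's inequalities are a small part of the exponentially long list that characterizes feasibility, and the general member of that list comes from Schubert calculus \cite{Ful}. One might expect those inequalities to need much larger degree. At a fixed margin they do not.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for $0<\eps\le 1/10$, every instance $\alpha$ of size $n$ with margin at least $\eps$ has $D(\alpha)\le C\eps^{-1}\log(n/\eps)$.
\end{theorem}

Thus, for fixed $\eps\le1/10$, the largest value of $D(\alpha)$ over instances with margin at least $\eps$ is $\Theta(\log n)$. The corresponding semidefinite programs have size $n^{\Theta(\log n)}$. We construct the hard instances in Section~\ref{sec:lower} and prove the upper bounds in Section~\ref{sec:upper}.

\paragraph{Connection to earlier degree bounds}
The system \eqref{eq:iep} is presented in \cite{CSC} as a matrix counterpart of $0/1$ programming. For $0/1$ programs, Grigoriev's knapsack bound \cite{Gri} shows that an easy problem can require linear degree, and Theorem~\ref{thm:weyl} plays that role for IEPs. The closest work that we know of is by Kunisky and Yu \cite{KY}. They prove that refuting $XY^\top=I_n$, for factors with $r<n$ columns, requires degree exactly $2r+2$. They also show that this remains true under sufficiently large bounds on the Frobenius norms of the factors, while smaller bounds can lower the degree. See \cite{GGRT} for further work on this rank principle. Weyl's inequalities also rest on a count of dimensions, but in our setting all unknowns are orthogonal projections and all spectra are prescribed exactly. A lower bound has to respect these additional equations.

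On the side of upper bounds, Huber and Wyderka \cite{HW} give a different complete semidefinite hierarchy that applies to sums of Hermitian matrices. Their error estimates, like the general rates of Fang and Fawzi \cite{FF} for the sphere, become effective at levels polynomial in the dimension. We are not aware of an earlier degree lower bound for Horn's problem, or of an upper bound logarithmic in $n$.

Several ingredients of our proofs have precedents. Potechin \cite{Pot}, in his work on the ordering principle, conceals a single defect by symmetry and controls its effect with an inequality for univariate polynomials. Section~\ref{sec:lower} follows the same general plan. Lemma~\ref{lem:index} is a polynomial form of the McKean--Singer trace argument \cite{MS}. The Gaussian operators in Section~\ref{sec:general} are those that Haagerup and Thorbj{\o}rnsen \cite{HT} used to compare projections in $C^*$-algebras.

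\section{Hard Instances of Horn's Problem}\label{sec:lower}

Put $h=1+\eps$ and write $n=6s+4+t$ with $0\le t\le5$. With multiplicities shown in brackets, our instance is
\begin{equation}\label{eq:instance}
\begin{aligned}
\alpha^{(1)}&=\big(1^{[2s+2]},\ 0^{[2s+2+t]},\ (-1)^{[2s]}\big),\\
\alpha^{(2)}&=\big(1^{[2s]},\ 0^{[2s+2+t]},\ (-1)^{[2s+2]}\big),\\
\alpha^{(3)}&=\big(h^{[2s+2]},\ 0^{[2s+t]},\ (-h)^{[2s+2]}\big).
\end{aligned}
\end{equation}
For $(r_1,r_2,r_3)=(0,\,2s,\,n-1-2s)$ the left side of \eqref{eq:weyl} is $1+0-h=-\eps$.

\begin{proposition}\label{prop:lower}
If $s\ge10^6$ and $0<\eps\le 1/10$, then the instance \eqref{eq:instance} satisfies
\[
D(\alpha)>\min\Big\{\frac{s}{36},\ \frac{\log s}{40\sqrt\eps}\Big\}.
\]
\end{proposition}

This implies Theorem~\ref{thm:weyl}(i), since bounded values of $s$ are covered by decreasing $c$. To prove the proposition we build a random \emph{complex} solution of $\Siep$ from $s$ real blocks and one nonreal block. We then show that low-degree polynomials barely change when the nonreal block is replaced by its complex conjugate.

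\subsection{A Curve of Small Solutions}

Let $\kappa=\sqrt{4-3h^2}\in(0,1)$, and consider the curve of points $\omega=(u,x,w)$ with
\begin{equation}\label{eq:curve}
u^2+3x^2=\kappa^2,\qquad 3w^2=4(1-u^2).
\end{equation}
With $I$ the $2\times2$ identity and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, define the symmetric $6\times6$ matrices
\[
M_\pm(\omega)=\frac12\begin{pmatrix}(u\pm h)I&xI&wI\\ xI&(u\mp h)I&wJ\\ wI&-wJ&-2uI\end{pmatrix}.
\]
The three matrices in the triple
\[
B(\omega)=\big(M_+(\omega),\ -M_-(\omega),\ \diag(-hI,hI,0)\big)
\]
sum to zero. For real $\omega$, the matrix $2M_\pm$ is the real form of a Hermitian $3\times3$ matrix, obtained by replacing $I$ with $1$ and $J$ with $\ii$. That matrix has characteristic polynomial
\[
z^3-(3u^2+h^2+x^2+2w^2)\,z+2u\,(u^2-h^2-x^2+w^2).
\]
On \eqref{eq:curve} we have $h^2+x^2=(4-u^2)/3$, and the polynomial reduces to $z^3-4z$. Hence at every real point of the curve, $M_\pm$ has the eigenvalues $1,0,-1$, each twice.

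The curve also contains the nonreal points
\[
\omega^\pm=(1,\pm\xi,0),\qquad \xi=\ii\sqrt{h^2-1}.
\]
Since $w=0$ at these points, the triple splits as
\begin{equation}\label{eq:split}
B(\omega^\pm)=R^\pm\oplus(-I,\,I,\,0),
\end{equation}
where $R^+$ and $R^-$ are complex conjugate triples of symmetric $4\times4$ matrices. For all choices of signs, the matrix $\frac12\left(\begin{smallmatrix}1\pm h&x\\x&1\mp h\end{smallmatrix}\right)$ with $x^2=1-h^2$ has trace $1$ and determinant $0$. So the first matrix of $R^\pm$ and the negative of the second are idempotents of rank two.

\subsection{An Extrapolation Inequality}

Define $\delta>0$ by $\kappa\cosh\delta=1$, and put $\rho=e^{-\delta}$. As $1-\kappa^2=6\eps+3\eps^2$ and $\eps\le1/10$, we have
\begin{equation}\label{eq:delta}
\delta\le\sinh\delta=\sqrt{1-\kappa^2}/\kappa\le5\sqrt\eps.
\end{equation}
We define a probability measure $\nu$ on the real points of \eqref{eq:curve}. Draw $\theta\in[0,2\pi)$ from the Poisson density $(1-\rho^2)/(2\pi|e^{\ii\theta}-\rho|^2)$, set $u=\kappa\cos\theta$ and $x=\kappa\sin\theta/\sqrt3$, and choose the sign of $w$ uniformly. In this parametrization the points $\omega^\pm$ correspond to $\theta=\pm\ii\delta$.

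Let $V_k\subset L^2(\nu)$ be the space of complex polynomials of degree at most $k$ in $\omega$. Let $H_0=V_0$, and for $k\ge1$ let $H_k$ be the orthogonal complement of $V_{k-1}$ in $V_k$.

\begin{lemma}\label{lem:extra}
Let $g$ be a polynomial in $\omega$ of degree at most $D$ with coefficients in a Hilbert space. Let $g_0,\dots,g_D$ be its components along $H_0,\dots,H_D$. Then
\[
\|g(\omega^\pm)-g_0\|^2\le\beta\sum_{k=1}^Dk\,\|g_k\|^2_{L^2(\nu)},\qquad\text{where }\beta=2\delta e^{2\delta D}(1+\log D).
\]
\end{lemma}

\begin{proof}
By taking coordinates we may assume that $g$ is scalar. On the curve we can write $g=g^{\mathrm e}(u,x)+w\,g^{\mathrm o}(u,x)$ without increasing the degree. As a function of $\theta$, the term $g^{\mathrm e}$ is a trigonometric polynomial, and it is the average of $g$ over the sign of $w$. Its value at $\theta=\pm\ii\delta$ is $g(\omega^\pm)$. Evaluation at $\omega^\pm$ is therefore a well-defined functional on each $V_k$, and it vanishes on functions that are odd in $w$.

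Even and odd functions of $w$ are orthogonal, and the even part of $V_k$ consists of the trigonometric polynomials of degree at most $k$. For $k\ge1$ consider the Bernstein--Szeg\H{o} polynomial \cite{Sze}
\[
\psi_k(\theta)=e^{\ii(k-1)\theta}(e^{\ii\theta}-\rho).
\]
Integrating a polynomial in $e^{\ii\theta}$ against the Poisson density evaluates it at $\rho$. It follows that $\psi_k(\theta)$ and $\psi_k(-\theta)$ are orthogonal to each other and to $e^{\ii j\theta}$ for $|j|<k$. They thus form an orthogonal basis of the even part of $H_k$, and each has squared norm $1-\rho^2$. At $\theta=\pm\ii\delta$ one of them vanishes and the other equals $\rho^{-k}(1-\rho^2)$. Consequently
\[
|g_k(\omega^\pm)|^2\le(1-\rho^2)\rho^{-2k}\|g_k\|^2\le2\delta e^{2\delta D}\|g_k\|^2\qquad(1\le k\le D).
\]
The lemma follows from the Cauchy--Schwarz inequality and $\sum_{k\le D}1/k\le1+\log D$.
\end{proof}

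\subsection{Hiding the Nonreal Block}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $D$ be at most the stated minimum. By \eqref{eq:delta} we have $e^{4\delta D}\le\sqrt s$. Using $2\delta D\le e^{2\delta D}$, we obtain
\begin{equation}\label{eq:small}
D\le s/36,\qquad \beta D\le\sqrt s\,(1+\log s)\le s/36.
\end{equation}

\emph{A random complex solution.}
Divide the $n$ coordinates into $s+1$ large groups of size four, numbered $0,\dots,s$, then $s$ small groups of size two, numbered $1,\dots,s$, and $t$ remaining coordinates. Given a sign $a$ and points $\omega_1,\dots,\omega_s$, form a block-diagonal triple $(A_1,A_2,A_3)$ as follows. Place $R^a$ on large group $0$, place $B(\omega_j)$ on the union of large group $j$ and small group $j$, and place zero on the remaining coordinates.

For each distinct entry of $\alpha^{(i)}$, apply to $A_i$ the quadratic polynomial that is $1$ at that entry and $0$ at the other two. Put the result in the $i$th diagonal block of an otherwise zero $3n\times3n$ matrix. This defines a tuple $Z^a(\omega_1,\dots,\omega_s)$ of symmetric matrices, whose entries are polynomials of degree at most two in the $\omega_j$. If the $\omega_j$ are real points of the curve, then each $A_i$ is diagonalizable with the spectrum in \eqref{eq:instance}, so $Z^a$ is a complex solution of $\Siep$.

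The group $\mathfrak G=S_{s+1}\times S_s$ permutes the large groups and the small groups. It acts on our tuples by simultaneous conjugation of the three blocks, and it maps solutions to solutions. For a real polynomial $f$ define
\[
L(f)=\operatorname{Re}\ \mathbb E\, f\big(\pi\cdot Z^+(\omega_1,\dots,\omega_s)\big),
\]
where $\pi\in\mathfrak G$ is uniform, the $\omega_j$ have law $\nu$, and all are independent. Then $L(1)=1$, and $L$ vanishes on the entire ideal generated by $\Siep$. To exclude a certificate of degree $D$, it suffices to show that $L(f^2)\ge0$ whenever $\deg f\le D/2$.

Fix such an $f$ and define
\[
F_a(\omega_1,\dots,\omega_s)=\big(f(\pi\cdot Z^a(\omega_1,\dots,\omega_s))\big)_{\pi\in\mathfrak G}.
\]
This is a polynomial of total degree at most $D$ with values in $\C^{\mathfrak G}$. We use the $L^2$ norm with respect to $\pi$ and the $\omega_j$. At real points $F_-=\overline{F_+}$. Writing $N=\|F_+\|=\|F_-\|$, we get
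\begin{equation}\label{eq:Lf2}
L(f^2)=\|\operatorname{Re}F_+\|^2-\|\operatorname{Im}F_+\|^2=N^2-\tfrac12\|F_+-F_-\|^2.
\end{equation}
Replacing $Z^a$ by its image under a fixed element of $\mathfrak G$ only permutes the coordinates of $\C^{\mathfrak G}$, which is an isometry. We use this observation twice.

\emph{One real block has little influence.}
Expand $F_a$ into orthogonal components $F_{a,\mathbf k}$ along the spaces $H_{k_1}\otimes\dots\otimes H_{k_s}$. Only indices with $k_1+\dots+k_s\le D$ occur. Every permutation of $\omega_1,\dots,\omega_s$ is realized by an element of $\mathfrak G$, so $\|F_{a,\mathbf k}\|$ is symmetric in $k_1,\dots,k_s$. Hence
\[
\sum_{\mathbf k}k_1\|F_{a,\mathbf k}\|^2\le\frac Ds\,N^2.
\]
Let $G_a$ be the average of $F_a$ over $\omega_1$. For a sign $b$, let $F_{ab}$ be obtained from $F_a$ by substituting $\omega_1=\omega^b$. The last display, Lemma~\ref{lem:extra} in the variable $\omega_1$, and \eqref{eq:small} give
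\begin{equation}\label{eq:influence}
\|F_a-G_a\|\le N/6,\qquad\|F_{ab}-G_a\|\le N/6.
\end{equation}

\emph{Exchanging two nonreal blocks.}
When $\omega_1=\omega^b$, the splitting \eqref{eq:split} shows that large groups $0$ and $1$ carry $R^a$ and $R^b$, and that neither group is coupled to any other coordinate. The transposition of these two groups therefore fixes $F_{++}$ and sends $F_{+-}$ to $F_{-+}$. By \eqref{eq:influence},
\[
\|F_{++}-F_{-+}\|=\|F_{++}-F_{+-}\|\le N/3.
\]
Two more applications of \eqref{eq:influence} give
\[
\|F_+-F_-\|\le\|F_+-F_{++}\|+\|F_{++}-F_{-+}\|+\|F_{-+}-F_-\|\le N.
\]
Now \eqref{eq:Lf2} yields $L(f^2)\ge N^2/2\ge0$.
\end{proof}

The proof restricts only the degree of the sum of squares, so the multipliers $g_t$ may have any degree. One may also add any real polynomial equation that all our complex solutions satisfy. This includes $Z_jZ_{j'}=0$ for $j\ne j'$. It also includes the equations fixing $A_3$, which is the same diagonal matrix in all of these solutions.

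\section{Infeasibility Certificates for Horn's Problem}\label{sec:upper}

\subsection{From Certificates to Pseudo-expectations}

A \emph{pseudo-expectation of degree $D$} for a system $\{f_t=0\}$ is a linear functional $L$ on real polynomials of degree at most $D$ such that $L(1)=1$, $L(g^2)\ge0$ and $L(gf_t)=0$ whenever the argument has degree at most $D$. Call a polynomial $z$ of degree at most $D/2$ \emph{null} if $L(z^2)=0$. By the Cauchy--Schwarz inequality, a null polynomial satisfies $L(gz)=0$ for all $g$ of degree at most $D/2$.

It is convenient to separate the three blocks. For each distinct entry $a$ of $\alpha^{(i)}$, with multiplicity $m_{ia}$, introduce a variable $Z_{ia}\in\Sym^n$, and consider
\[
\Shorn:\qquad\sum_aZ_{ia}=I,\qquad\Tr Z_{ia}=m_{ia},\qquad Z_{ia}Z_{ia'}=\mathbf 1_{a=a'}Z_{ia},\qquad\sum_{i,a}aZ_{ia}=0.
\]

\begin{lemma}\label{lem:dual}
If $\Shorn$ has no pseudo-expectation of degree $D$, then $D(\alpha)\le2D$.
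\end{lemma}

\begin{proof}
Suppose that $-1$ is outside the convex cone of polynomials $\sigma+\sum_tg_tf_t$ allowed in a certificate of degree $2D$ for $\Siep$. Then some nonzero functional $L$ is nonnegative on this cone. The equation $\sum_j\|Z_j\|_F^2=3n$ is a linear combination of the equations of $\Siep$. By induction on $k\le D$, the cone contains $(3n)^k-y^2$ for each monomial $y$ of degree $k$. Since $y^2+y'^2\pm2yy'$ is a square, $1$ is an interior point of the cone. So $L(1)>0$, and after scaling $L$ is a pseudo-expectation of degree $2D$ for $\Siep$.

Let $E_i$ be the coordinate projection onto block $i$, and put $t_{ji}=L(\Tr E_iZ_j)=L(\|Z_jE_i\|_F^2)\ge0$. We have $\sum_it_{ji}=m_j$ and $\sum_jt_{ji}=n$. By \eqref{eq:E}, the number $\sum_j\lambda_jt_{j1}$ is the sum of the $n$ smallest eigenvalues in $\Lambda$, and $\sum_j\lambda_jt_{j3}$ is the sum of the $n$ largest. The three shifted spectra are strictly separated, so $t_{ji}=0$ unless $\lambda_j$ belongs to the $i$th of them. Thus all entries of $Z_j$ outside its own diagonal block are null. For $j'\ne j$ the entries of $Z_jZ_{j'}$ are also null, because
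\[
\sum_{j'\ne j}L(\|Z_jZ_{j'}\|_F^2)=\sum_{j'\ne j}L(\Tr Z_jZ_{j'})=L(\Tr Z_j-\Tr Z_j^2)=0.
\]
Identify the $Z_{ia}$ with the remaining diagonal blocks. Each equation of $\Shorn$ is then a combination of equations of $\Siep$ and multiples of these null polynomials, with no increase in degree. Hence $L$ restricts to a pseudo-expectation of degree $D$ for $\Shorn$.
\end{proof}

From now on $L$ is a pseudo-expectation for $\Shorn$, extended linearly to complex coefficients. For a vector $x$ of polynomials we put $\|x\|_L^2=L(x^*x)$, where $*$ transposes and conjugates coefficients. We write $X\equiv Y$ if every entry of $X-Y$ is a sum of multiples of the equations of $\Shorn$, each multiple having degree at most two. Note that $L(x^*Z_{ia}x)=\|Z_{ia}x\|_L^2\ge0$ whenever the right side is defined.

Both logarithmic bounds use the following lemma. It says that a pseudo-expectation of large degree cannot admit a well-conditioned injection of one subspace into a subspace of smaller dimension.

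\begin{lemma}\label{lem:index}
Let $L$ have degree $4k+4$. Let $P,Q,T$ be matrices of affine polynomials, with $P,Q$ Hermitian, such that
\[
P^2\equiv P,\quad Q^2\equiv Q,\quad TP\equiv T\equiv QT,\quad\Tr P\equiv d_P,\quad\Tr Q\equiv d_Q
\]
for constants $d_P>d_Q$. Suppose that $0<\gamma<\Gamma$, and that
\begin{equation}\label{eq:cond}
\gamma\|x\|_L^2\le\|Tx\|_L^2\le\Gamma\|x\|_L^2\qquad\text{for all }x=Py\text{ with }\deg y\le2k.
\end{equation}
Then $4k\sqrt{\gamma/\Gamma}\le\log\big(4d_P/(d_P-d_Q)\big)$.
\end{lemma}

\begin{proof}
For a real polynomial $g(z)$ of degree at most $2k+1$, put
\[
\varphi(g)=L\big(\Tr Pg(T^*T)P\big),\qquad\varphi'(g)=L\big(\Tr Qg(TT^*)Q\big).
\]
The assumed relations and cyclicity of the trace give $\varphi(z^j)=\varphi'(z^j)$ for $j\ge1$. Hence $\varphi(g)-\varphi'(g)=(d_P-d_Q)g(0)$.

If $\deg g\le k$, then $\varphi'(g^2)\ge0$. Applying \eqref{eq:cond} to the columns of $Pg(T^*T)$ also gives $\varphi((z-\gamma)g^2)\ge0$ and $\varphi((\Gamma-z)g^2)\ge0$. All polynomials in these computations have degree at most $4k+4$. By the Markov--Luk\'acs theorem \cite{Sze}, a polynomial of degree at most $2k+1$ that is nonnegative on $[\gamma,\Gamma]$ is a sum of terms $(z-\gamma)g^2$ and $(\Gamma-z)g^2$ with $\deg g\le k$. So $\varphi$ is nonnegative on every such polynomial.

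Now let $g$ be the Chebyshev polynomial of degree $k$ for the interval $[\gamma,\Gamma]$. It satisfies $g^2\le1$ on this interval, and
\[
|g(0)|\ge\frac12\Big(\frac{\sqrt\Gamma+\sqrt\gamma}{\sqrt\Gamma-\sqrt\gamma}\Big)^k\ge\frac12e^{2k\sqrt{\gamma/\Gamma}}.
\]
The lemma follows from $d_P=\varphi(1)\ge\varphi(g^2)\ge(d_P-d_Q)\,g(0)^2$.
\end{proof}

\subsection{Certificates for Weyl's Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}(ii)]
Let $a_i=\alpha^{(i)}_{r_i+1}$ be the terms of the violated inequality, and put $\eta=-(\eps+a_1+a_2+a_3)/3\ge0$. Let $P_i=\sum_{a>a_i}Z_{ia}$. Let $T$ be the $3n\times n$ matrix obtained by stacking $P_1,P_2,P_3$, and set $P=I$ and $Q=\diag(P_1,P_2,P_3)$. The relations in Lemma~\ref{lem:index} hold with $d_P=n$ and with an integer $0\le d_Q\le r_1+r_2+r_3=n-1$. Moreover,
\[
4\sum_iP_i-\eps I\equiv\sum_{i,a}\big(4\cdot\mathbf 1_{a>a_i}+a_i-a+\eta\big)Z_{ia},
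\]
and all coefficients on the right are nonnegative. Since $Z_{ia}\equiv Z_{ia}^2$, there is a matrix $S$ of real linear polynomials with
\begin{equation}\label{eq:gap}
T^\top T\equiv\sum_iP_i\equiv\frac\eps4I+S^\top S.
\end{equation}
We also have $3I-T^\top T\equiv\sum_i(I-P_i)^2$. Thus \eqref{eq:cond} holds with $\gamma=\eps/4$ and $\Gamma=3$. A pseudo-expectation of degree $4k+4$ can therefore exist only if $4k\sqrt{\eps/12}\le\log(4n)$. Lemma~\ref{lem:dual} gives $D(\alpha)=O(\eps^{-1/2}\log n)$.

For the linear bound we use the usual determinant argument. Suppose that $L$ has degree $4n$, and write $\wedge^nQ$ for the matrix of $n\times n$ minors of $Q$. Newton's identities express $\|{\wedge^n}Q\|_F^2=\Tr\wedge^n(Q^2)$ in terms of the power sums $\Tr Q^{2j}$ with $1\le j\le n$. Under $L$ each power sum can be replaced by $d_Q$. So $L(\|{\wedge^n}Q\|_F^2)=\binom{d_Q}n=0$, and every entry of $\wedge^nQ$ is null. The Cauchy--Binet formula then gives $L(\det T^\top QT)=0$. On the other hand, $QT\equiv T$ and \eqref{eq:gap} give
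\[
L(\det T^\top QT)=L\Big(\det\big(\tfrac\eps4I+S^\top S\big)\Big)=\sum_{j=0}^n(\eps/4)^{n-j}L\big(\|{\wedge^j}S\|_F^2\big)\ge(\eps/4)^n.
\]
This is a contradiction, so $D(\alpha)\le8n$.
\end{proof}

\subsection{Certificates for Arbitrary Infeasible Instances}\label{sec:general}

To prove Theorem~\ref{thm:general} we round the spectra to partitions and pass to the conjugate partitions. A violated Horn inequality for the conjugates is a statement about the \emph{ranks} of spectral projections. We then use random matrices to construct an injection that contradicts this statement.

We first state the published results that we need. Call a triple of partitions $\mu^{(1)},\mu^{(2)},\mu^{(3)}$, each having at most $d$ parts of size at most $e$, \emph{$(d,e)$-admissible} if the product of their Schubert classes in the Grassmannian $\mathrm{Gr}(d,\C^{d+e})$ is nonzero. An $r$-element set $K=\{k_1<\dots<k_r\}\subset[d]=\{1,\dots,d\}$ determines the partition $(d-r+j-k_j)_{j=1}^r$. Call three such sets \emph{intersecting} if their partitions are $(r,d-r)$-admissible.

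\begin{enumerate}
\item[(H1)] A triple is $(d,e)$-admissible if and only if the triple of conjugate partitions is $(e,d)$-admissible. This is the duality of Grassmannians.
\item[(H2)] If $K_1,K_2,K_3\subset[d]$ are intersecting sets of size $r$, then for any three complete flags $F^1,F^2,F^3$ in $\C^d$ there is an $r$-dimensional subspace $W$ with $\dim(W\cap F^i_l)\ge|K_i\cap[l]|$ for all $i,l$ \cite[Proposition 1.2]{Bel}.
\item[(H3)] A triple is $(d,e)$-admissible if and only if $\sum_i\sum_{l\in K_i}\mu^{(i)}_l\le re$ for all $1\le r\le d$ and all intersecting sets $K_1,K_2,K_3\subset[d]$ of size $r$ \cite[Theorem 0.1]{Bel}.
\item[(H4)] If the Littlewood--Richardson coefficient $c^{\tau}_{\mu^{(1)}\mu^{(2)}}$ of partitions with at most $d$ parts is positive, then there are $B_1,B_2\in\Sym^d$ with spectra $\mu^{(1)},\mu^{(2)}$ whose sum has spectrum $\tau$ \cite[Theorems 3 and 11]{Ful}.
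\end{enumerate}

We use two consequences. First, a $(d,e)$-admissible triple gives the spectra of matrices $B_i\in\Sym^d$ with $\sum_iB_i\preceq eI$. Indeed, the class of some $\tau$ as in (H4) has nonzero product with the class of $\mu^{(3)}$. This means that $\tau_p+\mu^{(3)}_{d+1-p}\le e$ for all $p$. So we may take $B_3$ to have the eigenvectors of $B_1+B_2$, with eigenvalues in the opposite order.

Second, if $K_1,K_2,K_3\subset[d]$ are intersecting, then for every $m\ge1$ so are the sets
\begin{equation}\label{eq:stretch}
K_i^{[m]}=\bigcup_{l\in K_i}\{(l-1)m+1,\dots,lm\}\subset[dm].
\end{equation}
To see this, note that (H3) is homogeneous, so admissibility is preserved when $e$ and all parts are multiplied by $m$. Apply this to the partitions of the $K_i$, conjugate, apply it again, and conjugate back. Each box is thereby replaced with an $m\times m$ square, which gives the partitions of the $K_i^{[m]}$.

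We also need the finite-dimensional case of the main theorem of \cite{HT}.

\begin{theorem}[Haagerup and Thorbj{\o}rnsen]\label{thm:HT}
Let $a_1,\dots,a_R$ be linear maps between two finite-dimensional complex Hilbert spaces, with $\sum_ja_j^*a_j=cI$ for some $c\ge1$ and $\sum_ja_ja_j^*\preceq I$. Let $X_1,\dots,X_R$ be $m\times m$ matrices whose entries are independent centered complex Gaussians of variance $1/m$, and let $S_m=\sum_ja_j\otimes X_j$. Then, almost surely,
\[
\liminf_{m\to\infty}\lambda_{\min}(S_m^*S_m)\ge(\sqrt c-1)^2,\qquad\limsup_{m\to\infty}\lambda_{\max}(S_m^*S_m)\le(\sqrt c+1)^2.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Negating all three spectra only renames the variables of $\Shorn$. We may therefore assume that $\lambda_{\max}(\sum_iA_i)\ge\eps$ for all matrices with the prescribed spectra. Put $\ell=\lceil4/\eps\rceil$ and $b=6\ell+1$. We show that a pseudo-expectation $L$ of degree $4k+4$ can exist only if
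\begin{equation}\label{eq:goal}
k\le2b\log\big(4(bn+1)\big).
\end{equation}
By Lemma~\ref{lem:dual}, this proves the theorem.

\emph{Step 1: an inequality between ranks.}
For $a\in[-2,2]$ let $\hat a=\lfloor\ell(a+2)\rfloor\in\{0,\dots,4\ell\}$. Applying this map to $\alpha^{(i)}$ gives a partition $\mu^{(i)}$. These partitions are not $(n,b)$-admissible. Otherwise they would be the spectra of matrices $B_i$ with $\sum_iB_i\preceq bI$. The matrices $A_i$ with the same eigenvectors and the original eigenvalues would satisfy $\ell(A_i+2I)\prec B_i+I$. Summing would give $\sum_iA_i\prec(4/\ell)I\preceq\eps I$, contrary to assumption.

For $l\in[b]$ let $Y_{il}=\sum_{a:\,\hat a\ge l}Z_{ia}$. Then $Y_{il}^2\equiv Y_{il}$ and $\Tr Y_{il}\equiv n_{il}$, where $(n_{i1},\dots,n_{ib})$ is the conjugate of $\mu^{(i)}$. By (H1) and (H3), there are intersecting sets $K_1,K_2,K_3\subset[b]$ of some size $r\le b$ with
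\begin{equation}\label{eq:rank}
\sum_i\sum_{l\in K_i}n_{il}\ge rn+1.
\end{equation}
We also record the relation
\begin{equation}\label{eq:slack}
(b-1)I-\sum_{i,l}Y_{il}\equiv\sum_{i,a}\big(\ell(a+2)-\hat a\big)Z_{ia},
\end{equation}
whose coefficients on the right are nonnegative.

\emph{Step 2: a well-conditioned operator.}
Let $\mathcal H$ be the finite-dimensional Hilbert space of $\C^n$-valued polynomials of degree at most $2k+1$, with norm $\|\cdot\|_L$, modulo vectors of norm zero. The form $L(v^*Y_{il}v')$ defines an operator $\widetilde Y_{il}$ on $\mathcal H$ with $0\preceq\widetilde Y_{il}\preceq I$, and these operators decrease as $l$ increases. Let $\mathcal H_{il}=\ker(I-\widetilde Y_{il})$, and let $\Pi_{il}$ be the orthogonal projection onto this subspace. Then
\begin{equation}\label{eq:nested}
\mathcal H_{i1}\supseteq\dots\supseteq\mathcal H_{ib},\qquad Y_{il}y\in\mathcal H_{il}\quad\text{whenever }\deg y\le2k.
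\end{equation}
By \eqref{eq:slack}, we have $\sum_{i,l}\Pi_{il}\preceq\sum_{i,l}\widetilde Y_{il}\preceq(b-1)I$.

For $i\in[3]$ and $l,j\in[b]$, define
\[
a_{ilj}:\ \bigoplus_{i',l'}\mathcal H_{i'l'}\to\mathcal H\otimes\C^b,\qquad a_{ilj}(v)=\frac{v_{il}\otimes e_j}{\sqrt{b-1}}.
\]
These maps satisfy $\sum a_{ilj}^*a_{ilj}=cI$ with $c=b/(b-1)$, and $\sum a_{ilj}a_{ilj}^*=(b-1)^{-1}\sum_{i,l}\Pi_{il}\otimes I\preceq I$. We have $(\sqrt c-1)^2\ge1/(4b^2)$ and $(\sqrt c+1)^2<8$. Apply Theorem~\ref{thm:HT}, and let $G_{il}\in\C^{bm\times m}$ be the stack of the matrices $X_{ilj}/\sqrt{b-1}$ for $j\in[b]$. For some $m$ and some outcome,
\begin{equation}\label{eq:HT}
\frac1{8b^2}\sum_{i,l}\|v_{il}\|^2\le\Big\|\sum_{i,l}(I\otimes G_{il})v_{il}\Big\|^2\le8\sum_{i,l}\|v_{il}\|^2\qquad\text{for all }v_{il}\in\mathcal H_{il}\otimes\C^m.
\end{equation}
We may also assume that the square matrices $G_i=[G_{i1}\ \cdots\ G_{ib}]$ are invertible, since this holds almost surely. The integer $m$ depends on $L$, but it will cancel from the final estimate.

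\emph{Step 3: restriction to a subspace.}
Let $F^i_j\subset\C^{bm}$ be the span of the first $j$ columns of $G_i$. Applying (H2) to the sets \eqref{eq:stretch} gives a subspace $W\subset\C^{bm}$ of dimension $rm$ such that $\dim(W\cap F^i_{lm})\ge m|K_i\cap[l]|$ for all $i,l$. For each $i$, we can therefore choose isometries $U_{il}:\C^m\to\C^{bm}$, successively for increasing $l\in K_i$, with three properties:
\begin{itemize}
\item their ranges are mutually orthogonal;
\item the range of $U_{il}$ is supported on the first $lm$ coordinates;
\item the range of $G_iU_{il}$ lies in $W$.
\end{itemize}
With $(i,l)$ running over the pairs with $l\in K_i$, and $\Pi_W$ the orthogonal projection onto $W$, define
\[
P=\bigoplus_{(i,l)}Y_{il}\otimes I_m,\qquad Q=I_n\otimes\Pi_W,\qquad Tx=\sum_{(i,l)}(Y_{il}\otimes G_iU_{il})\,x_{il}.
\]
The relations in Lemma~\ref{lem:index} hold with $d_Q=rnm$. By \eqref{eq:rank} we have $d_P\ge d_Q+m$, and hence $d_P/(d_P-d_Q)\le bn+1$.

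It remains to check \eqref{eq:cond}. Let $x=Py$ with $\deg y\le2k$, so that $x_{il}\in\mathcal H_{il}\otimes\C^m$ by \eqref{eq:nested}. Put
\[
v_i=\sum_{l\in K_i}(I\otimes U_{il})\,x_{il}\in\mathcal H\otimes\C^{bm},
\]
and split $v_i$ into blocks $v_{i1},\dots,v_{ib}\in\mathcal H\otimes\C^m$. Only terms with $l\ge l'$ contribute to the block $v_{il'}$, so \eqref{eq:nested} gives $v_{il'}\in\mathcal H_{il'}\otimes\C^m$. Orthogonality of the ranges gives $\sum_{i,l'}\|v_{il'}\|^2=\|x\|_L^2$. Since $Y_{il}^2\equiv Y_{il}$, we also have
\[
\|Tx\|_L=\Big\|\sum_i(I\otimes G_i)v_i\Big\|=\Big\|\sum_{i,l'}(I\otimes G_{il'})v_{il'}\Big\|.
\]
Thus \eqref{eq:HT} gives \eqref{eq:cond} with $\gamma=1/(8b^2)$ and $\Gamma=8$. Lemma~\ref{lem:index} now yields \eqref{eq:goal}.
\end{proof}

\section{Conclusions}\label{sec:conc}

On Horn's problem, the hierarchy of \cite{CSC} can require linear degree, although a small linear program decides feasibility. For instances with eigenvalues in $[-2,2]$ and a fixed margin $\eps\le1/10$, logarithmic degree is both necessary and sufficient in the worst case. For violations of Weyl's inequalities we have determined the joint dependence on $n$ and $\eps$ up to constant factors.

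Two questions remain. For general instances, our bounds leave a gap in the dependence on the margin, roughly between $\eps^{-1/2}$ and $\eps^{-1}$. The larger exponent comes from the condition number of the Gaussian operator in \eqref{eq:HT}, so a better-conditioned injection would improve it. We also do not know whether every infeasible instance has a certificate of degree polynomial in $n$ regardless of its margin, as is the case when a Weyl inequality is violated.

\begin{thebibliography}{99}
\small
\bibitem{Bel} P.~Belkale. Geometric proofs of Horn and saturation conjectures. \emph{J. Algebraic Geom.} 15, 2006. arXiv:math/0208107.
\bibitem{CSC} U.~O. Candogan, Y.~S. Soh and V.~Chandrasekaran. A note on convex relaxations for the inverse eigenvalue problem. arXiv:1911.02225, 2019.
\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.
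\bibitem{Ful} W.~Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. \emph{Bull. Amer. Math. Soc.} 37, 2000.
\bibitem{GGRT} M.~Garl\'{\i}k, S.~Gryaznov, H.~Ren and I.~Tzameret. The weak rank principle: lower bounds and applications. arXiv:2608.08760, 2026.
\bibitem{Gri} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.
\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4:341--450, 1999.
\bibitem{Horn} A.~Horn. Eigenvalues of sums of Hermitian matrices. \emph{Pacific J. Math.} 12, 1962.
\bibitem{HW} F.~Huber and N.~Wyderka. Refuting spectral compatibility of quantum marginals. arXiv:2211.06349, 2022.
\bibitem{Kly} A.~A. Klyachko. Stable bundles, representation theory and Hermitian operators. \emph{Selecta Math.} 4, 1998.
\bibitem{KT} A.~Knutson and T.~Tao. The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture. \emph{J. Amer. Math. Soc.} 12, 1999.
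\bibitem{KT2} A.~Knutson and T.~Tao. Honeycombs and sums of Hermitian matrices. \emph{Notices Amer. Math. Soc.} 48, 2001.
\bibitem{KY} D.~Kunisky and X.~Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250, 2026.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem{MS} H.~P. McKean and I.~M. Singer. Curvature and the eigenvalues of the Laplacian. \emph{J. Differential Geom.} 1, 1967.
\bibitem{Par} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology, 2000.
\bibitem{Pot} A.~Potechin. Sum of squares bounds for the ordering principle. In \emph{Computational Complexity Conference}, 2020.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
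\end{thebibliography}

\end{document}
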